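\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\he}{\widehat{e}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\conv}{conv}

\title{A Staircase Proof of Soundness and Optimality\\
for the Round-Clamp Abstract Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zonotopic analysis of a quantized neural network needs a linear enclosure
of rounding followed by clamping. Debbas, Goubault, and Putot defined such
an enclosure in six cases and proved that it is sound, that its affine
strip has minimum width, and that its constrained version is the convex
hull of the closed graph. We give a short, self-contained proof of all
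three statements. We treat the graph as a staircase in which only the first
and last steps can have a length other than one, and we bound the input in
terms of the output. The longest step then determines the strip, one
vertical segment certifies its minimality, and the hull is read off from
its horizontal sections. No optimization over slopes and no enumeration of
vertices is needed. The proof also condenses the parameters of all
nonconstant cases into one formula.
\end{abstract}

\section{Introduction}

Quantization lets a neural network run on integer hardware, at the price of
a discrepancy between the deployed network and the one that was trained.
Certified bounds on this discrepancy can be computed by abstract
interpretation \citep{Zhang2023}. Their quality depends on how closely each
activation is enclosed by linear inequalities.

For zonotopes, the enclosure is a strip between two parallel lines.
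Choosing the narrowest strip is the Chebyshev approximation problem of
affine arithmetic \citep{Figueiredo2004}, and its solution for ReLU is the
transformer of \citet{Singh2018}. Discontinuous activations have also been
studied. \citet{Antal2023} give the trapezoidal hull of a single jump.
\citet{AnhNguyen2022} develop mixed-integer formulations for closed graphs
of staircase functions. In their Appendix~D.2, they also use the lengths of
the first and last pieces of a quantized activation to select two linear
bounds, which need not be parallel.

\citet{Debbas2026} introduced a zonotope transformer for the round-clamp
activation and proved it sound and optimal. Theirs is the only proof of
this theorem that we know. For the strip, it computes the extrema of the
residual $f(x)-\lambda x$ as functions of the slope $\lambda$ and minimizes
their difference, separately in each case. For the hull, it lists the
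vertices of a polygon and validates its sides, again in each case, with an
additional argument for degenerate edges.

Our proof does the geometry once, for an arbitrary staircase with unit
interior steps. The six cases enter only when we substitute their formulas
into the result. The transformer, the theorem and the hull inequalities are
due to Debbas et al., who also note the symmetry between their Cases~5
and~6. The principle behind our lower bound, a contact point on one edge
facing a contact segment on the other, is classical. It is the easy
direction of Chebyshev's alternation theorem, and is analogous to the
vertex--edge characterization of Euclidean width \citep{Houle1988}. No
result from these works is assumed below.

\textbf{Contributions.} We provide (1) a single expression for the strip in
all nonconstant cases, (2) a direct proof of its soundness and minimality,
in Appendix~\ref{app:strip}, and (3) a proof of convex-hull optimality that
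covers degenerate edges without special treatment, in
Appendix~\ref{app:hull}.

\section{Background}

We recall the activation and the two kinds of enclosure, keeping the
notation of \citet{Debbas2026} where possible.

\subsection{Quantized Activations}

\textbf{Round-clamp function.} Fix an integer $C\geq1$; for $Q$-bit
activations, $C=2^Q-1$. (For $C=0$ the activation is zero and is
represented exactly.) Let
\[
f(x)=\min\bigl(C,\max(0,\lfloor x\rceil)\bigr),
\]
where $\lfloor x\rceil$ is the integer nearest to $x$, the even one in case
of a tie. For an input interval $[l,u]$, put
\[
r_l=f(l),\qquad r_u=f(u),\qquad n=r_u-r_l,\qquad
d_l=r_l+\half-l,\qquad d_u=u+\half-r_u.
\]
These $r_l$ and $r_u$ agree with those of Debbas et al.\ wherever their
formulas use them.

\textbf{Closed graph.} We write $G$ for the closure of
$\{(x,f(x)) : l\leq x\leq u\}$.

\subsection{Abstract Transformers}

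\textbf{Zonotopes.} A zonotope transformer replaces $y=f(x)$ by
$y=\lambda x+\mu+e\varepsilon$, with a new noise symbol
$\varepsilon\in[-1,1]$. It thus describes the \emph{affine strip}
$\{(x,y):|y-\lambda x-\mu|\leq e\}$, whose \emph{width} is the vertical
distance $2e$ between its edges.

\textbf{Constrained zonotopes.} A constrained transformer also imposes
linear inequalities in $(x,y)$, called \emph{cuts}. Substituting the affine
forms of $x$ and $y$ turns a cut into a constraint on the noise symbols.
The theorem concerns the resulting region of the $(x,y)$-plane, so we state
the cuts in that plane.

\section{The Round-Clamp Abstract Transformer}
\label{sec:transformer}

We restate the complete formulation of \citet[Appendix~A]{Debbas2026}. Its
strip is
\[
\hl x+\hmu_2\leq y\leq\hl x+\hmu_1,
\qquad\text{so that}\qquad
\hmu=\half(\hmu_1+\hmu_2),\quad \he=\half(\hmu_1-\hmu_2).
\]
Cases~3b--6 all impose the box cuts $r_l\leq y\leq r_u$. Their further cuts
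are listed below, and two of these recur:
\begin{align}
x&\geq l+d_l(y-r_l), \label{eq:cutl}\\
x&\leq u-d_u(r_u-y). \label{eq:cutu}
\end{align}

\textbf{Cases 1--2} ($u\leq-\half$, or $l\geq C+\half$): Take $\hl=0$ and
$\hmu_1=\hmu_2=r_l$, with no cuts.

\textbf{Case 3} ($-\half\leq l<C+\half$, $-\half<u\leq C+\half$): If $n=0$
(Case~3a), proceed as in Cases~1--2. Otherwise (Case~3b), take $\hl=1$,
$\hmu_1=\half$ and $\hmu_2=-\half$, with cuts \eqref{eq:cutl}
and~\eqref{eq:cutu}.

\textbf{Case 4} ($l\leq-\half$, $u\geq C+\half$, not both equalities): Put
\[
\hl_1=\frac{C}{u-\half},\qquad \hl_2=\frac{C}{C-l-\half}.
\]
If $C-l\leq u$, take $\hl=\hl_1$ and the cut $y\leq\hl_2(x-l)$. Otherwise,
take $\hl=\hl_2$ and the cut $y\geq\hl_1(x-\half)$. The offsets are
\[
\hmu_1=\max\bigl(-\hl l,\;C-\hl(C-\half)\bigr),\qquad
\hmu_2=\min\bigl(-\half\hl,\;C-\hl u\bigr).
\]

\textbf{Case 5} ($l<-\half$, $-\half<u<C+\half$): Take the cuts
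$y\geq x-\half$ and~\eqref{eq:cutu}, and
\[
\hl=\frac{r_u}{r_u-l-\half},\qquad \hmu_1=-\hl l,\qquad \hmu_2=-\half\hl.
\]

\textbf{Case 6} ($-\half<l<C+\half$, $u>C+\half$): Take the cuts
$y\leq x+\half$ and~\eqref{eq:cutl}, and
\[
\hl=\frac{C-r_l}{u-r_l-\half},\qquad
\hmu_1=C-\hl(C-\half),\qquad \hmu_2=C-\hl u.
\]

Let $P_C$ be the set of points of the strip that satisfy $l\leq x\leq u$
and all the cuts.

\begin{theorem}[Soundness and optimality; \citealp{Debbas2026}]
\label{thm:main}
For all real $l\leq u$, the transformer has the following properties.
\begin{enumerate}
\item \textbf{Soundness}: $|f(x)-\hl x-\hmu|\leq\he$ for all $x\in[l,u]$.
\item \textbf{Strip optimality}: if $\lambda,\mu,e\in\mathbb{R}$ satisfy
$|f(x)-\lambda x-\mu|\leq e$ for all $x\in[l,u]$, then $e\geq\he$.
\item \textbf{Convex-hull optimality}: $P_C=\conv(G)$.
\end{enumerate}
\end{theorem}

This covers Theorem~1 of Debbas et al.\ and its detailed forms, their
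Theorems~2 and~3. In particular, $\hmu_1$ and $\hmu_2$ are the supremum and
infimum of $f(x)-\hl x$ on $[l,u]$, since otherwise an edge could be moved
inward. We prove parts~1 and~2 in Appendix~\ref{app:strip} and part~3 in
Appendix~\ref{app:hull}, using the representation that follows.

\section{Staircase Representation of the Transformer}
\label{sec:staircase}

In this section $n\geq1$, that is, $f$ is not constant on $[l,u]$.

\textbf{Steps.} For each integer $k$ with $r_l\leq k<r_u$, the function $f$
jumps from $k$ to $k+1$ at $k+\half\in[l,u]$. Hence $G$ is the union of the
horizontal \emph{steps}
\begin{equation}
\label{eq:steps}
[l,r_l+\half]\times\{r_l\},\qquad
[k-\half,k+\half]\times\{k\}\ \ (r_l<k<r_u),\qquad
[r_u-\half,u]\times\{r_u\},
\end{equation}
of lengths $d_l$, $1$ and $d_u$. An end step may be a single point, which
is then on the graph by the definition of $r_l$ or $r_u$. We name the inner
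endpoints of the bottom and top steps (Figure~\ref{fig:stair}):
\[
B=(r_l+\half,\,r_l),\qquad T=(r_u-\half,\,r_u).
\]

\textbf{Bounding lines.} For $w\geq1$, define
\[
L_w(y)=y-\half-(w-1)\frac{r_u-y}{n},\qquad
R_w(y)=y+\half+(w-1)\frac{y-r_l}{n}.
\]
The line $x=L_w(y)$ passes through $T$, and also through $(l,r_l)$ if
$w=d_l$. The line $x=R_w(y)$ passes through $B$, and also through $(u,r_u)$
if $w=d_u$. Both lines have slope $dy/dx=n/(n-1+w)$, and $R_w-L_w=w$.

\textbf{Symmetry.} The half-turn $(x,y)\mapsto(-x,-y)$ sends a set of the
form~\eqref{eq:steps} to another one and preserves the widths of strips. It
exchanges $d_l$ with $d_u$, $B$ with $T$, and the two families of lines.
Our two lemmas use only~\eqref{eq:steps}, so this symmetry applies to them.

\textbf{A single strip.} Put
\[
m=\max(1,d_l,d_u),\qquad S=\{(x,y):L_m(y)\leq x\leq R_m(y)\}.
\]
The upper edge of $S$ is $x=L_m(y)$ and its lower edge is $x=R_m(y)$.
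Appendix~\ref{app:strip} shows that $S$ is the strip of the transformer.
Since $S$ has horizontal width $m$ and is centered on the midpoint of $B$
and $T$, the parameters of Cases~3b--6 become
\begin{equation}
\label{eq:closed}
\hl=\frac{n}{n-1+m},\qquad
\hmu=(1-\hl)\,\frac{r_l+r_u}{2},\qquad
\he=\frac{\hl m}{2}.
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95, every node/.style={font=\small}]
  \fill[gray!25] (0,0)--(0.5,0)--(5,3)--(2.5,3)--(0.5,1)--cycle;
  \draw[thick,blue] (0,-0.333)--(5,3);
  \draw[thick,blue] (0,1.333)--(4,4);
  \draw[ultra thick] (0,0)--(0.5,0) (0.5,1)--(1.5,1)
                     (1.5,2)--(2.5,2) (2.5,3)--(5,3);
  \draw[very thick,red] (2.5,1.333)--(2.5,3);
  \fill (0.5,0) circle (2pt) node[below right] {$B$};
  \fill (2.5,3) circle (2pt) node[above left] {$T$};
  \fill (2.5,1.333) circle (2pt) node[below right] {$T'$};
  \fill (5,3) circle (2pt) node[right] {$E=(u,r_u)$};
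  \node[left] at (0,0) {$(l,r_l)$};
  \node[blue,above left] at (1.1,2.05) {$x=L_m(y)$};
  \node[blue,below right] at (3.8,2.2) {$x=R_m(y)$};
\end{tikzpicture}
\caption{The staircase (black), its hull (grey) and the edges of $S$ (blue)
for $[l,u]=[0,5]$ and $C=3$. Here $d_l=\half$ and $m=d_u=\tfrac52$. The red
segment lies in the hull and joins the two edges, so no enclosing strip is
narrower than $S$.}
\label{fig:stair}
\end{figure}

\section{Conclusion}

Once the output levels are fixed, clamping affects only the lengths of the
two end steps. Each of these lengths determines one side of the convex
hull, and $\max(1,d_l,d_u)$ determines a narrowest strip. The four
nontrivial cases of the transformer correspond to the four ways of
comparing $d_l$ and $d_u$ with~$1$. Because the lemmas rely only
on~\eqref{eq:steps}, formula~\eqref{eq:closed} and the hull description
remain valid for signed clamp ranges and for any rule of breaking ties.

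\appendix

\section{Soundness and Optimality of the Affine Strip}
\label{app:strip}

We show that $S$ is a narrowest enclosing strip, and then recognize it in
the formulas of Section~\ref{sec:transformer}.

\begin{lemma}[Narrowest strip of a staircase]
\label{lem:strip}
If $n\geq1$, then $S$ contains $G$, and no affine strip containing $G$ is
narrower.
\end{lemma}

\begin{proof}
The step at height $k<r_u$ ends at $k+\half\leq R_m(k)$, because $m\geq1$.
The top step ends at $u\leq r_u-\half+m=R_m(r_u)$, because $m\geq d_u$. The
left endpoints are symmetric, so $G\subseteq S$.

For minimality, assume by symmetry that $d_l\leq d_u$, so that
$m=\max(1,d_u)$. The lower edge of $S$ contains $B\in G$ and the point
$E\in G$ given by
\[
E=(u,r_u)\ \text{ if } d_u\geq1,\qquad
E=(r_u-\half,\,r_u-1)\ \text{ if } d_u<1.
\]
The abscissa $r_u-\half$ of $T$ lies weakly between those of $B$ and $E$.
The point $T'$ of the lower edge directly below $T$ therefore belongs to
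the segment $[B,E]$. Any strip containing $G$ is convex, so it contains
both $T$ and $T'$. Its width is thus at least $|TT'|$, which is the width
of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
If $n=0$, we are in Case~1, 2, 3a, 5 or~6. The formulas give $\hl=0$ and
$\hmu_1=\hmu_2=r_l$, so the constant $f$ is represented exactly, with
$\he=0$.

Let $n\geq1$. Strips are closed, so a strip contains the graph if and only
if it contains $G$. By Lemma~\ref{lem:strip}, it suffices to check that the
strip of the transformer is $S$.

If $l\leq-\half$, then $r_l=0$ and $d_l\geq1$. If $l\geq-\half$, then
$r_l\leq l+\half$ and $d_l\leq1$. Likewise, $u\geq C+\half$ gives $r_u=C$
and $d_u\geq1$, while $u\leq C+\half$ gives $d_u\leq1$. This fills in the
columns $d_l$, $d_u$ and $m$ of the following table.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Case & $d_l$ & $d_u$ & $m$ & point of $y=\hl x+\hmu_1$
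     & point of $y=\hl x+\hmu_2$\\
\midrule
3b & $\leq1$ & $\leq1$ & $1$             & $T$       & $B$\\
4  & $\geq1$ & $\geq1$ & $\max(d_l,d_u)$ & $T$       & $B$\\
5  & $\geq1$ & $\leq1$ & $d_l$           & $(l,r_l)$ & $B$\\
6  & $\leq1$ & $\geq1$ & $d_u$           & $T$       & $(u,r_u)$\\
\bottomrule
\end{tabular}
\end{center}
The identities
\begin{equation}
\label{eq:id}
n-1+d_l=r_u-l-\half,\qquad n-1+d_u=u-r_l-\half
\end{equation}
show that $\hl=n/(n-1+m)$ in every row; in Case~4, the test $C-l\leq u$
says $d_l\leq d_u$. The last two columns restate the formulas for $\hmu_1$
and $\hmu_2$. In Case~4 we use here that $\hl\leq\hl_2$ gives
$\hmu_1=C-\hl(C-\half)$, and that $\hl\leq\hl_1$ gives $\hmu_2=-\half\hl$.
Each edge of the transformer's strip thus shares its slope and a point with
the corresponding edge of $S$, so the two strips coincide.
\end{proof}

\section{Soundness and Optimality of the Constrained Transformer}
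\label{app:hull}

We describe the hull by its horizontal sections, and then recognize its
sides among the inequalities defining $P_C$.

\subsection*{Definitions}

For $n\geq1$, put
\begin{align*}
L(y)&=
\begin{cases}
L_{d_l}(y), & d_l\geq1,\\
\max\bigl(y-\half,\ l+d_l(y-r_l)\bigr), & d_l\leq1,
\end{cases}\\
R(y)&=
\begin{cases}
R_{d_u}(y), & d_u\geq1,\\
\min\bigl(y+\half,\ u-d_u(r_u-y)\bigr), & d_u\leq1.
\end{cases}
\end{align*}
In each definition, the two expressions agree when the length equals~$1$.
The function $L$ is convex and $R$ is concave, and the half-turn exchanges
their roles.

\begin{lemma}[Convex hull of a staircase]
\label{lem:hull}
If $n\geq1$, then
\[
\conv(G)=\{(x,y): r_l\leq y\leq r_u,\ L(y)\leq x\leq R(y)\}.
\]
\end{lemma}

\begin{proof}
Consider the curve $x=R(y)$ for $r_l\leq y\leq r_u$. If $d_u\geq1$, it is
the segment from $B$ to $(u,r_u)$, and $R(y)\geq y+\half$ along it. If
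$d_u\leq1$, the second term of the minimum minus the first equals
$(1-d_u)(r_u-1-y)$. So $R(y)=y+\half$ up to height $r_u-1$, after which the
curve runs straight to $(u,r_u)$: it is the polygonal line through the
right endpoints of all the steps. Either way, the curve lies in $\conv(G)$
and no step extends to its right. By symmetry, the curve $x=L(y)$ lies in
$\conv(G)$ and no step extends to its left.

The set in the statement is therefore a convex set containing $G$, and each
of its points lies on a horizontal segment with both ends in $\conv(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
If $n=0$, the part of the strip over $[l,u]$ is the segment $G$, and it
satisfies the box cuts. On it, the other cuts read $x\leq\half$ and
$x\leq u$ in Case~5, and $x\geq C-\half$ and $x\geq l$ in Case~6. They hold
because $f(u)=0$ and $f(l)=C$, respectively. Thus $P_C=G=\conv(G)$.

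Let $n\geq1$. We read the following from the table in
Appendix~\ref{app:strip}.
\begin{itemize}
\item In Cases~3b and~5, $x\leq R(y)$ consists of the cut~\eqref{eq:cutu}
and $y\geq x-\half$. The latter is an edge of $S$ in Case~3b and a cut in
Case~5.
\item In Cases~3b and~6, $x\geq L(y)$ consists of the cut~\eqref{eq:cutl}
and $y\leq x+\half$. The latter is an edge of $S$ in Case~3b and a cut in
Case~6.
\item In Cases~4 and~6, $R=R_{d_u}$, and in Cases~4 and~5, $L=L_{d_l}$. The
line belonging to the longer end step is an edge of $S$ (in a tie, take
$R_{d_u}$). In Case~4 the other line gives the oblique cut:
by~\eqref{eq:id}, the inequalities $x\leq R_{d_u}(y)$ and
$x\geq L_{d_l}(y)$ are $y\geq\hl_1(x-\half)$ and $y\leq\hl_2(x-l)$.
\end{itemize}
Together with the box cuts, this accounts for every cut and for every
inequality of Lemma~\ref{lem:hull}. Hence
\[
P_C=\conv(G)\cap S\cap\{(x,y):l\leq x\leq u\}=\conv(G),
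\]
because the last two sets in the intersection are convex and contain $G$.
\end{proof}

\end{document}
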